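# Extremality and adjacency over integer partition polytopes in sublinear time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Onn and Shlyk showed that vertices and edges of the integer partition polytope $P_n$ can be recognized in polynomial time without the ellipsoid method. We show that time sublinear in $n$ suffices, when partitions are given as lists of distinct parts with multiplicities. Randomized algorithms with one-sided error decide extremality in time $O(n^{0.83})$ and adjacency in time $O(n^{0.99})$. Faces of any fixed dimension can be recognized deterministically in time $O(n^{1-\varepsilon})$, with $\varepsilon>0$ depending on the dimension. The algorithms rest on extended formulations of sublinear size for the faces of $P_n$ that involve $O(\log n)$ distinct parts.

*Keywords:* integer partition polytope, vertex, adjacency, extended formulation, representation technique.

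## 1. Introduction

A partition of $n$ can be recorded as the vector $x\in\mathbb Z_+^n$ whose entry $x_k$ is the multiplicity of the part $k$. These vectors form the set $T_n=\{x\in\mathbb Z_+^n:\sum_k kx_k=n\}$, and $P_n=\operatorname{conv}(T_n)$ is the *integer partition polytope*. Its vertices are the *extreme partitions*. No combinatorial characterization of them is known [20].

Onn and Shlyk [17] studied four problems over $P_n$.

- *Extremality:* is a given partition a vertex?
- *Adjacency:* do two given vertices form an edge?
- *Separation:* strictly separate a given point from the polytope, or report that it belongs to the polytope.
- *Optimization:* minimize a given linear function.

Their main theorem solves all four in polynomial time by linear programming, without the ellipsoid method. They estimate $O(n^{10.5})$ iterations for one of their linear programs, and they ask for efficient combinatorial algorithms. Their method also decides whether $q+1$ affinely independent partitions *span a $q$-face*, that is, whether their affine hull meets $P_n$ in a face. Extremality and adjacency are the cases $q=0$ and $q=1$.

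For these two problems, known tools already give much more. Put $L=\log_2(n+1)$. A vertex has at most $L$ distinct parts [8,19]. Optimization over $O(L)$ allowed parts takes $O(nL)$ operations by the classical knapsack recursion. The ellipsoid method [9] in dimension $O(L)$ then gives time $nL^{O(1)}$.

We take this near-linear bound as the one to beat, and we know of no published bound below $n$. The algorithms for unbounded knapsack and subset sum in [1,3,5,14] take time at least linear in the target or in the largest part. The $2^{O(m)}$ bound for integer programs with $m$ variables [22] would need a base below $2$ to be sublinear for $m$ near $L$.

Our main result passes this threshold. A partition is given as the list of its distinct parts with their multiplicities. Time is measured on a random access machine with $O(\log n)$-bit words.

**Theorem 1.1.** *The following can be done without the ellipsoid method.*

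1. *Extremality over $P_n$ can be decided in time $O(n^{0.83})$, and adjacency in time $O(n^{0.99})$, by randomized algorithms. Negative answers are always correct, and the error probability is at most $1/n$.*
2. *For every fixed $q\ge0$ there is $\varepsilon>0$ such that one can decide deterministically, in time $O(n^{1-\varepsilon})$, whether $q+1$ affinely independent partitions span a $q$-face of $P_n$.*

Under the exponential time hypothesis, some positive power of $n$ is necessary for both extremality and adjacency (Proposition 3.4).

Theorem 1.1 rests on a polyhedral result. For $M\subseteq\{1,\dots,n\}$, let $P_n(M)$ be the face of $P_n$ on which $x_k=0$ for all $k\notin M$. The knapsack recursion describes it as a projection of a flow polytope with $O(n|M|)$ variables. We obtain smaller descriptions when $|M|=O(L)$. The *size* of an extended formulation is the number of its nonzero coefficients.

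**Theorem 1.2.** *Let $M\subseteq\{1,\dots,n\}$.*

1. *The polytope $P_n(M)$ has an extended formulation of size $O(n^{0.83})$ if $|M|\le L$, and of size $O(n^{0.99})$ if $|M|\le2L$. A randomized algorithm constructs it within the same bound on time, with error probability at most $1/n$.*
2. *For every fixed $C$ there is $\varepsilon>0$ such that, if $|M|\le CL$, an extended formulation of $P_n(M)$ can be constructed deterministically with size and time $O(n^{1-\varepsilon})$.*

The constructions use the fact, due to Gomory [8] for corner polyhedra and to Shlyk [19] for $P_n$, that all subsums of a vertex are distinct. A vertex can therefore be assembled in many ways, and most partial sums can be discarded. Exploiting such redundancy by recursive splitting and modular filtering is the representation technique of Howgrave-Graham and Joux [12]. It has been applied to worst-case problems with bounded coefficients in [2,16,18]. Here the multiplicities are unbounded, and we combine the technique with dynamic programming so as to retain all vertices at once. We also use meet-in-the-middle [11], the passage from dynamic programs to polyhedra [15], and the rescaled perceptron algorithm [4,6,10].

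Section 2 proves Theorem 1.2, Section 3 proves Theorem 1.1 and the lower bound, and Section 4 contains remarks.

## 2. Lifting the faces with few parts

Let $M=\{a_1,\dots,a_m\}$ and $a=(a_1,\dots,a_m)$. We identify $P_n(M)$ with the convex hull of $T_n(M)=\{v\in\mathbb Z_+^m:a^Tv=n\}$. The letters $u,v,w,g$ denote vectors in $\mathbb Z_+^m$, compared coordinatewise. The number of vectors $w\le u$ is
$$R(u)=\prod_{i=1}^m(u_i+1).$$

**Lemma 2.1** ([8,19]). *If $v$ is a vertex of $P_n(M)$, then the numbers $a^Tw$ with $w\le v$ are distinct. Hence $R(v)\le n+1$ and $|\operatorname{supp}v|\le L$.*

**Proof.** If distinct $w,w'\le v$ have $a^Tw=a^Tw'$, then $v$ is the midpoint of the two points $v\pm(w-w')\in T_n(M)$. The bounds follow because all the numbers $a^Tw$ lie in $\{0,\dots,n\}$. □

For the rest of this section, $m\le CL$ with $C\ge1$ fixed, and asymptotic notation depends only on $C$. We assume that $n$ is large, since bounded $n$ can be handled by enumeration.

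A *scheme* consists of a finite ordered set of *states* $S$, each with a value $t(S)\in\{0,\dots,n\}$, and a set of *rules*
$$S\to w+S_1+\dots+S_k,\qquad 0\le k\le2.$$
In each rule the $S_i$ precede $S$, and $t(S)=a^Tw+\sum_i t(S_i)$. The last state, the *root*, has value $n$. Every other state is the left side of some rule.

Let $Y(S)$ be the union of the sets $w+Y(S_1)+\dots+Y(S_k)$ over the rules with left side $S$, and let $Y=Y(\text{root})$. Then $Y\subseteq T_n(M)$. The scheme is *complete* if $Y$ contains every vertex of $P_n(M)$. In our constructions a state other than the root is created together with its first rule, and rules of value greater than $n$ are discarded.

The next lemma is standard; compare [15].

**Lemma 2.2.** *Given a scheme, a linear function can be minimized over $Y$ with $O(m)$ arithmetic operations per rule. Moreover, $\operatorname{conv}(Y)$ has an explicit extended formulation with $O(m)$ nonzero coefficients per rule.*

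**Proof.** We may assume that the root has a rule. For $c\in\mathbb R^m$, the numbers $\pi(S)=\min\{c^Tv:v\in Y(S)\}$, and minimizers for them, are computed in one pass through the rules.

Give each rule $\rho$, with vector $w_\rho$, a variable $y_\rho\ge0$, and put $x=\sum_\rho y_\rho w_\rho$. For each state, take the total $y$-weight of its occurrences on left sides minus that of its occurrences on right sides. Require this difference to be $1$ for the root and $0$ for all other states.

Counting the rules used in a derivation of $v\in Y$ gives a solution with $x=v$. Conversely, take any solution and any $c$. Each rule satisfies $\pi(S)-\sum_i\pi(S_i)\le c^Tw_\rho$. Multiplying by $y_\rho$ and summing gives $\pi(\text{root})\le c^Tx$. Since $c$ is arbitrary, $x\in\operatorname{conv}(Y)$. □

It remains to construct small complete schemes. We begin with a form of meet-in-the-middle that tolerates large entries.

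**Lemma 2.3.** *Let $\omega:\mathbb Z_+\to(0,1]$ be nonincreasing, with $\sum_k\omega(k)\le Z$ and with $\log\omega$ approximable in polynomial time. Put $\omega(w)=\prod_i\omega(w_i)$. For $1\le H\le n^2$, one can list in time $H^{1/2}n^{o(1)}$ two sets $G,G'\subset\mathbb Z_+^m$ such that $G+G'$ contains every $w$ with $Z^m/\omega(w)\le H$.*

**Proof.** Give an entry $k$ the cost $\kappa(k)=\log_2(Z/\omega(k))$. Monotonicity gives $\kappa(k)\ge\log_2(k+1)$. Since $\sum_k2^{-\kappa(k)}\le1$, at most $2^\beta$ vectors on a given set of coordinates have total cost at most $\beta$.

Put $h=\frac12\log_2H$. For all $1\le i\le m$ and all integers $0\le\ell,\ell'\le h+1$, include

- in $G$, the vectors $(w_1,\dots,w_{i-1},k,0,\dots,0)$ with $\sum_{j<i}\kappa(w_j)\le h+1-\ell$ and $0\le k<2^\ell$;
- in $G'$, the vectors $(0,\dots,0,2^\ell k',w_{i+1},\dots,w_m)$ with $\sum_{j>i}\kappa(w_j)\le h+1-\ell'$ and $0\le k'<2^{\ell'}$.

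Each triple $(i,\ell,\ell')$ contributes at most $2^{h+1}$ vectors to each set. The vectors of bounded cost form a set closed under decreasing entries, so a search from zero lists them with polylogarithmic work per vector. It suffices to evaluate costs to within $1/m$ and to raise the thresholds by $1$, which changes the size bounds by a constant factor.

Now let $w$ have total cost at most $2h$. Take the largest $i$ with $\kappa_-=\sum_{j<i}\kappa(w_j)\le h$. Then also $\kappa_+=\sum_{j>i}\kappa(w_j)\le h$. For $\ell=\lceil h-\kappa_-\rceil$ and $\ell'=\lceil h-\kappa_+\rceil$ we have
$$\ell+\ell'\ge\kappa(w_i)\ge\log_2(w_i+1).$$
Thus $w_i=k+2^\ell k'$ with $0\le k<2^\ell$ and $0\le k'<2^{\ell'}$, and so $w\in G+G'$. □

**Lemma 2.4.** *There is a rational $\eta=\eta(C)>0$ with the following property. For $1\le p\le n+1$, one can list in time $p^{3/4}n^{0.05+o(1)}$ two sets whose sum contains every $w$ with $|\operatorname{supp}w|\le2\eta L$ and $R(w)\le pn^{0.01}$.*

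**Proof.** Take $\omega(0)=1$, $\omega(k)=\lambda(k+1)^{-3/2}$ for $k\ge1$, and $Z=1+2\lambda$. Choose $\lambda\in(0,1)$ so small that $Z^{CL}\le n^{0.04}$. Then choose $\eta$ so small that $\lambda^{-2\eta L}\le n^{0.04}$. Lemma 2.3 applies with $H=p^{3/2}n^{0.1}$. □

We fix this $\eta$. The deterministic construction adds a few entries of a vertex at a time, choosing them so that every partial sum falls in a prescribed sparse set.

**Lemma 2.5.** *There is $\delta=\delta(C)>0$ such that a complete scheme can be constructed deterministically in time $n^{1-\delta+o(1)}$.*

**Proof.** Put $V=2^{\lceil1/(2\eta)\rceil}$. Let $E_j$ be the set of vectors in $\{0,\dots,V\}^m$ with exactly $j$ nonzero entries. For $1\le j\le CL$ we have $\sum_{i\le j}|E_i|\le(eCLV/j)^j$. Choose positive rationals $\sigma<0.01$ and $\delta$ with
$$\sigma\log_2(eCV/\sigma)<0.01,\qquad \delta\le\sigma^2/(3eCV).$$
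Put $s=\lceil\sigma L\rceil$, $r=\lceil\delta L\rceil$ and $b=\binom sr\ge(s/r)^r$. For large $n$,
$$\sum_{j\le s}|E_j|\le n^{0.01},\qquad \frac{|E_r|}{b^2}\le\Big(\frac{eCLVr}{s^2}\Big)^r\le2^{-r}\le n^{-\delta}.\tag{1}$$

*The sparse sets.* The nonzero differences $a^T(w-w')$ with $w,w'\in E_r$ have at most $n^{0.02+o(1)}$ prime factors altogether. By trial we find distinct primes $N_0,N_1\le n^{0.03}$ that divide none of these differences.

A *piece* of $u\in E_s$ is one of the $b$ vectors obtained by keeping $r$ of its nonzero entries and replacing the others by zero. Call $u$ a *pool* if its pieces have distinct values $a^Tw$. For $i\in\{0,1\}$, a pool $u$ and $t\in\mathbb Z_{N_i}$, the set
$$\{t+a^Tw\bmod N_i: w\text{ is a piece of }u\}$$
has exactly $b$ elements. For each $i$ there are at most $n^{0.04}$ such sets. In any subfamily of them, some residue belongs to at least a fraction $b/N_i$ of the sets. Greedy selection therefore gives a set $X_i\subseteq\mathbb Z_{N_i}$ that meets all of them, with $|X_i|=O(LN_i/b)$. If there is no pool, take $X_i=\emptyset$. All of this takes time $O(n^{0.2})$.

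*The rules.* Take $G,G'$ from Lemma 2.4 with $p=n+1$. The states other than the root are pairs $(j,t)$ of value $t$, where $0\le j\le m/r=O(1)$. The rules are:

- $(0,a^Tg)\to g$, for $g\in G$;
- $(j,t+a^Tw)\to w+(j-1,t)$, for each state $(j-1,t)$ and each $w\in E_r$ such that $t+a^Tw\bmod N_i$ lies in $X_i$, where $i=j\bmod2$;
- $\text{root}\to(g'+w)+(j,t)$, for $g'\in G'$, $w\in E_0\cup\dots\cup E_{s-1}$ and each state $(j,t)$ with $t=n-a^T(g'+w)$.

The rules for $j\le1$ and for the root are listed directly in time $n^{0.81+o(1)}$. For $j\ge2$, the residue of $t$ is restricted modulo one of the two primes, and the residue of $t+a^Tw$ is restricted modulo the other. A choice of $w$ and of these two residues determines $t$ modulo $N_0N_1$. By (1), the number of candidate rules to examine is at most
$$|E_r|\,|X_0|\,|X_1|\Big(\frac n{N_0N_1}+1\Big)=O\big(L^2n\,|E_r|/b^2\big)\le n^{1-\delta+o(1)}.$$

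*Completeness.* Write a vertex as $v=v'+v''$, where $v'$ keeps exactly the entries greater than $V$. Lemma 2.1 gives $R(v')\le n+1$, so $|\operatorname{supp}v'|\le2\eta L$. Hence $v'=g+g'$ with $g\in G$ and $g'\in G'$.

Start at the state $(0,a^Tg)$. As long as $v''$ has at least $s$ unused nonzero entries, any $s$ of them form a pool, by Lemma 2.1. By the choice of the sets $X_i$, some piece of that pool leads to a state with the next index $j$. We use that piece and continue. When fewer than $s$ entries remain, a root rule adds them together with $g'$. Thus $v\in Y$. □

To obtain the explicit exponents, we split a vertex recursively into two large portions. Until the end of Lemma 2.8, let
$$(C,\alpha,\gamma,Z)=(1,\ 0.826,\ 0.4,\ 1.28)\quad\text{or}\quad(2,\ 0.988,\ 0.6,\ 1.141).$$
Since $\log_21.28<0.3562$ and $\log_21.141<0.19035$, both choices satisfy
$$C\log_2Z+\gamma(2-\alpha)<\alpha.\tag{2}$$

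Define $f(0)=1$, $f(k)=(k+1)^{k+1}/k^k$ for $k\ge1$, and $F(w)=\prod_if(w_i)$. For $k\ge1$ we have $2\le f(k)/(k+1)\le\min\{e,k+1\}$. Therefore
$$2^{|\operatorname{supp}w|}R(w)\le F(w)\le R(w)^2.\tag{3}$$
Let $p(u)$ be the largest power of two not exceeding $R(u)$, and let $\Gamma=\exp(L^{2/3})=n^{o(1)}$. Call $w$ *typical for $p$* if $p/\Gamma\le F(w)\le2\Gamma p$.

**Lemma 2.6.** *A uniformly random $w\le u$ is typical for $p(u)$ with probability $1-O(L^{-1/3})$, uniformly in $u$.*

**Proof.** The entries $w_i$ are independent and uniform on $\{0,\dots,u_i\}$. By telescoping, $\mathbb E\ln f(w_i)=\ln(u_i+1)$. The deviation from this mean lies in $[-\Delta_i,1]$, where $\Delta_i=\ln\frac{u_i+1}{w_i+1}$. Also $\mathbb E\Delta_i^2\le\int_0^1\ln^2t\,dt=2$. So $\ln F(w)$ has mean $\ln R(u)$ and variance at most $3m$. By Chebyshev's inequality, it deviates from its mean by more than $L^{2/3}$ with probability at most $3m/L^{4/3}$. Finally, $p(u)\le R(u)<2p(u)$. □

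For powers of two $p$ and $p'$, say that $p'$ *follows* $p$ if
$$n^{2-\alpha}/p\le p'\le p/n^\eta.$$
The left inequality will make a further split affordable, and the right one will bound the depth of the recursion. When either fails, the next lemma lets us generate the vector directly.

**Lemma 2.7.** *For each power of two $p\le n+1$, one can list in time $n^{\alpha+o(1)}$ at most two pairs of sets $(G,G')$, each with $|G||G'|\le pn^{\alpha+o(1)}$, with the following property. If $w$ is typical for $p$ and $p(w)$ does not follow $p$, then $w$ lies in one of the sums $G+G'$.*

**Proof.** The first pair comes from Lemma 2.4. It takes time at most $n^{0.8+o(1)}$ and has $|G||G'|\le pn^{0.6+o(1)}$. Suppose that $w$ is typical and $p(w)>p/n^\eta$. Then (3) gives $2^{|\operatorname{supp}w|}\le2\Gamma n^\eta$ and $R(w)\le2\Gamma p$. So this pair covers $w$.

The remaining case is $p(w)<n^{2-\alpha}/p$, in which $R(w)<2n^{2-\alpha}/p$. By (3), $p/\Gamma\le R(w)^2$. Hence $p^3\le4\Gamma n^{4-2\alpha}\le n^{3\alpha}$, because $\alpha>4/5$. A second pair is therefore needed only when $p\le n^\alpha$.

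For that pair use $\omega(k)=f(k)^{-1-\gamma}(k+1)^{-\gamma}$. Since $\ln f(k)=1+\int_k^{k+1}\ln t\,dt$, this function is decreasing, and Jensen's inequality gives, for $k\ge1$,
$$\omega(k)\le e^{-1-\gamma}\exp\Big(-(1+2\gamma)\int_k^{k+1}\ln t\,dt\Big)\le e^{-1-\gamma}\int_k^{k+1}t^{-1-2\gamma}\,dt.$$
Thus $\sum_{k\ge4}\omega(k)\le e^{-1-\gamma}4^{-2\gamma}/(2\gamma)$. Using $f(1)=4$, $f(2)=27/4$ and $f(3)=256/27$, we obtain these upper bounds:

| $\gamma$ | $\omega(0)$ | $\omega(1)$ | $\omega(2)$ | $\omega(3)$ | $\sum_{k\ge4}\omega(k)$ | total |
|---|---|---|---|---|---|---|
| 0.4 | 1 | 0.1089 | 0.0445 | 0.0247 | 0.1017 | 1.2798 |
| 0.6 | 1 | 0.0718 | 0.0244 | 0.0120 | 0.0319 | 1.1401 |

So $\sum_k\omega(k)\le Z$. In the case at hand, (2) gives
$$\frac{Z^m}{\omega(w)}\le Z^m(2\Gamma p)^{1+\gamma}\Big(\frac{2n^{2-\alpha}}p\Big)^{\gamma}\le p\,n^{C\log_2Z+\gamma(2-\alpha)+o(1)}\le pn^\alpha.$$
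Lemma 2.3, with $H=pn^\alpha\le n^{2\alpha}$, supplies the second pair. □

**Lemma 2.8.** *A scheme can be constructed in expected time $n^{\alpha+o(1)}$ so that each vertex of $P_n(M)$ belongs to $Y$ with probability $1-o(1)$.*

**Proof.** Find a prime $N$ with $n<N\le2n$ by trial division of random candidates. For $z\in\mathbb Z_N$, let $\|z\|$ be the distance from $z/N$ to the nearest integer. For uniform $z$ and $1\le p\le n+1$,
$$\Pr(\|z\|\le1/p)\ge1/p,\qquad\Pr(\|z\|\le2/p)\le5/p.\tag{4}$$
Choose $\xi\in\mathbb Z_N$ uniformly, and put $K=\lceil L\rceil$.

*Construction.* We build a tree. Its root has offset $\xi n$ and window $\{n\}$. Every other node $\nu$ has a level $p_\nu$, an offset $\theta_\nu\in\mathbb Z_N$ and a window
$$W_\nu=\{t\in\mathbb Z:\|\xi t-\theta_\nu\|\le2/p_\nu\}.$$
The levels allowed for children of the root are all powers of two up to $n+1$. The levels allowed for children of any other node $\nu$ are those that follow $p_\nu$.

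For each allowed level $p$, a node $\nu$ receives $K^2$ pairs of children $(\nu',\nu'')$ of level $p$. In each pair, $\theta_{\nu'}$ is a fresh uniform residue and $\theta_{\nu''}=\theta_\nu-\theta_{\nu'}$. The tree has height at most $D=\lceil1/\eta\rceil+2$, so it has $L^{O(1)}$ nodes.

States are pairs $(\nu,t)$ of value $t\in W_\nu$. Working upward from the leaves, we create two kinds of rules:

- $(\nu,t)\to g+g'$, whenever $\nu$ is not the root, $(g,g')\in G\times G'$ for a pair given by Lemma 2.7 for $p_\nu$, and $t=a^T(g+g')\in W_\nu$;
- $(\nu,t'+t'')\to0+(\nu',t')+(\nu'',t'')$, whenever $(\nu',\nu'')$ is a pair of children of $\nu$, both states on the right exist, and $t'+t''\in W_\nu$.

*Running time.* At a node other than the root, sort one of the two lists by $\xi$ times the value, modulo $N$. The partners of an element of the other list then form a cyclic interval. Up to polylogarithmic factors, the time is therefore the length of the lists plus the number of pairs that pass the window test.

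Given $\xi$, the offset $\theta_\nu$ of such a node is uniform. By (4), the expected number of pairs of the first kind is at most $5|G||G'|/p_\nu\le n^{\alpha+o(1)}$.

A pair of the second kind satisfies both $t'\in W_{\nu'}$ and $t'+t''\in W_\nu$. For fixed $\xi,t',t''$, these events are independent, because $\theta_{\nu'}$ and $\theta_\nu$ are independent. The expected number of such pairs is at most
$$\frac{25(n+1)^2}{p_\nu p_{\nu'}}=O(n^\alpha).$$
At the root, $t'$ determines $t''$, so one lookup per state suffices. This proves the time bound.

*Good vectors.* Fix a vertex $v$. For $w\le u\le v$, call $w$ *isolated in $u$* if at most $K$ vectors $\tilde w\le u$ satisfy $\|\xi a^T(w-\tilde w)\|\le2/p(u)$.

For $\tilde w\ne w$, Lemma 2.1 gives $0<|a^T(w-\tilde w)|\le n<N$. Hence $\xi a^T(w-\tilde w)$ is uniform in $\mathbb Z_N$. By (4), the expected number of vectors $\tilde w$ in the definition is at most $1+5R(u)/p(u)\le11$. So $w$ fails to be isolated with probability at most $11/K$.

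Call every $u\le v$ *$0$-good*. Call $u$ *$(d+1)$-good* if at least half of the vectors $w\le u$ have the following properties:

- $w$ is isolated in $u$;
- both $w$ and $u-w$ are typical for $p(u)$;
- both $w$ and $u-w$ are $d$-good.

Goodness depends on $\xi$ but not on the offsets. Let $\beta_d$ be the maximum, over $u\le v$, of the probability that $u$ is not $d$-good. Lemma 2.6 and Markov's inequality give
$$\beta_{d+1}\le2\big(11/K+O(L^{-1/3})+2\beta_d\big).$$
Since $\beta_0=0$ and $D$ is constant, $v$ is $D$-good with probability $1-o(1)$.

*Good vectors are generated.* Fix $\xi$. We prove the following claim by induction on $d\le D$. Let $\nu$ have height at most $d$, and fix its offset. Let $u\le v$ be $d$-good with $a^Tu\in W_\nu$. If $\nu$ is not the root, assume also that $u$ is typical for $p_\nu$. Then $u\in Y(\nu,a^Tu)$ with probability $1-o(1)$ over the offsets below $\nu$.

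If $\nu$ is not the root and $p(u)$ does not follow $p_\nu$, Lemma 2.7 supplies a rule of the first kind for $u$. This includes the case $d=0$.

Otherwise $\nu$ has children of level $p=p(u)$. At least $p/2$ vectors $w$ witness that $u$ is $d$-good. Say that a residue $\theta$ *serves* such a witness if $\|\xi a^Tw-\theta\|\le1/p$. By (4), each witness is served by at least $N/p$ residues. By isolation and the triangle inequality, each residue serves at most $K$ witnesses. A uniform residue therefore serves some witness with probability at least $1/(2K)$.

With probability at least $1-e^{-K/2}$, one of the $K^2$ pairs of level $p$ has an offset $\theta_{\nu'}$ that serves a witness $w$. Fix such a pair and such a $w$. Then $a^Tw\in W_{\nu'}$, and
$$\|\xi a^T(u-w)-\theta_{\nu''}\|\le\|\xi a^Tu-\theta_\nu\|+1/p\le2/p.$$
Indeed, the term $\|\xi a^Tu-\theta_\nu\|$ is zero at the root, and elsewhere it is at most $2/p_\nu\le1/p$. Thus $a^T(u-w)\in W_{\nu''}$.

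The random choices below $\nu'$ and $\nu''$ are fresh, so the induction hypothesis applies to $w$ and to $u-w$. A rule of the second kind then generates $u$, which proves the claim. Applying it to $v$ at the root proves the lemma. □

**Proof of Theorem 1.2.** For part 1, run the construction of Lemma 2.8 independently $\lceil(m+1)L\rceil$ times. Abandon any run that exceeds $n^{\alpha+0.001}$ steps, and identify the roots of the remaining schemes. For large $n$, each run finishes and generates a given vertex with probability at least $1/2$. There are at most $(n+1)^m$ vertices, so the combined scheme is complete with probability at least $1-1/n$. Its construction takes time $n^{\alpha+0.001}L^{O(1)}$, and Lemma 2.2 gives the stated bounds.

Part 2 follows from Lemmas 2.5 and 2.2, with $\varepsilon=\delta/2$. □

## 3. Recognizing vertices, edges, and faces

A general linear programming algorithm applied to these formulations could lose the saving. We work in the $m$ original variables instead, and use the scheme as an optimization oracle. The following lemma is a version of the rescaled perceptron algorithm [4,6,10]. We give a proof in order to have an exact statement about bit complexity.

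**Lemma 3.1.** *Let $\mathcal Z\subset\mathbb Z^d$ have entries of absolute value at most a given integer $U\ge2$. Suppose that an oracle, given a rational $c$, returns some $z\in\mathcal Z$ with $c^Tz\le0$ or reports that there is none. Then one can find $c$ with $c^Tz>0$ for all $z\in\mathcal Z$, or decide that no such $c$ exists, deterministically with $(d\log U)^{O(1)}$ oracle calls and bit operations.*

**Proof.** Call such a $c$ feasible. If the oracle ever returns $0$, no $c$ is feasible.

Maintain a positive definite matrix $B$, initially $I$. Write $\|c\|_B^2=c^TBc$ and $\|z\|_*^2=z^TB^{-1}z$. A *phase* starts with $s=0$ and repeats the following step $\tau=(12d)^2$ times. Query $B^{-1}s$, and stop if it is feasible. Otherwise, scale the returned vector by a power of two to a vector $\hat z$ with $1\le\|\hat z\|_*<2$, and add $\hat z$ to $s$. At the end of the phase, replace $B$ by
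$$B'=B+\frac1\tau\sum\hat z\hat z^T.$$

The trace of $B^{-1}(B'-B)$ is at least $1$, so $\det B'\ge2\det B$. Each step has $s^TB^{-1}\hat z\le0$, so $\|s\|_*^2\le4\tau$ at the end of the phase. If $c$ is feasible, then $0<c^T\hat z\le2\|c\|_B$, and hence
$$\sum(c^T\hat z)^2\le2\|c\|_B\,c^Ts\le4\sqrt\tau\,\|c\|_B^2.$$
It follows that $\|c\|_{B'}^2\le\big(1+\frac1{3d}\big)\|c\|_B^2$.

Suppose that a feasible vector exists. Cramer's rule, applied to the system $c^Tz\ge1$ for $z\in\mathcal Z$, gives a feasible integer vector $c^0$ with entries of absolute value at most $(dU)^d$. The vectors $c^i=(U+1)c^0+e_i$, for $1\le i\le d$, are also feasible. Their determinant is congruent to $1$ modulo $U+1$, so it is a nonzero integer. After $k$ phases, Hadamard's inequality gives
$$2^k\le\det B\le\prod_{i=1}^d\|c^i\|_B^2\le e^{k/3}\prod_{i=1}^d\|c^i\|_2^2.$$
Since $e^{1/3}<2$, this forces $k=O(d^2\log(dU))$. If more phases are completed, we report that no $c$ is feasible.

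After $k$ phases we have $I\preceq B\preceq5^kI$. The exponents of the scaling factors are therefore polynomially bounded. The entries of $B$ have denominators dividing $\tau$ times a power of two with polynomially bounded exponent. Hence all numbers in the computation have polynomial length. □

**Lemma 3.2.** *Let $m=O(L)$. Given a complete scheme and affinely independent $x^0,\dots,x^q\in T_n(M)$, one can decide deterministically whether these points span a $q$-face of $P_n(M)$, in time $L^{O(1)}$ per rule. A negative answer is correct even if the scheme is not complete.*

**Proof.** Compute an integer matrix $A$ with $d=m-q$ rows whose kernel is spanned by the vectors $x^i-x^0$. Put
$$\mathcal Z=\{A(y-x^0):y\in Y\}\setminus\{0\}.$$
Its entries are bounded by an integer $U$ with $\log U=L^{O(1)}$.

Suppose that the points span a face. Then there is a valid inequality $h^T(y-x^0)\ge0$ that is tight exactly on that face. The vector $h$ is orthogonal to all $x^i-x^0$, so $h=A^Tc$ for some $c$. This $c$ is positive on $\mathcal Z$. Only the inclusion $Y\subseteq T_n(M)$ was used here.

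Conversely, suppose that $c$ is positive on $\mathcal Z$ and that the scheme is complete. Then $c^TA(y-x^0)\ge0$ is valid on $P_n(M)=\operatorname{conv}(Y)$, and it is tight exactly where $A(y-x^0)=0$. So the points span a face.

It remains to implement the oracle of Lemma 3.1. Scale $c$ to an integer vector. By Lemma 2.2, minimize over $Y$ each of the $2d$ functions
$$\big((U+1)c\pm e_j\big)^TA(y-x^0).$$
If a minimum is negative, its minimizer gives a nonzero $z=A(y-x^0)$ with $c^Tz\le0$. Conversely, any such $z$ makes one of these functions negative. □

The same tools handle the other two problems on the faces covered by Theorem 1.2.

**Lemma 3.3.** *Under the hypotheses of either part of Theorem 1.2, separation and optimization over $P_n(M)$ can be solved within the time bound of that part, multiplied by a polynomial in the bit length of the rational input vector. The error guarantee is the same as in that part.*

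**Proof.** Construct the scheme as in the proof of Theorem 1.2. Optimization is Lemma 2.2. To separate a point $x$ with common denominator $k$, apply Lemma 3.1 to $\mathcal Z=\{k(x-y):y\in Y\}$. Each oracle call is one optimization over $Y$. □

**Proof of Theorem 1.1.** Let $M$ be the set of parts that occur in the given partitions $x^0,\dots,x^q$. If they span a $q$-face, each of them is an affine combination of the same $q+1$ vertices of that face. Lemma 2.1, applied to $P_n$, then gives $|M|\le(q+1)L$. We therefore answer no as soon as we have read more distinct parts than this.

Otherwise $|M|\le(q+1)L$. The affine hull of the $x^i$ lies in the coordinate subspace indexed by $M$, and that subspace meets $P_n$ in the face $P_n(M)$. So the points span a face of $P_n$ if and only if they span a face of $P_n(M)$.

For part 1, apply Lemma 3.2 to the randomized scheme in the proof of Theorem 1.2, with $C=1$ for extremality and $C=2$ for adjacency. The running times are $n^{0.827}L^{O(1)}$ and $n^{0.989}L^{O(1)}$, respectively. For part 2, apply Lemma 3.2 to the scheme of Lemma 2.5 with $C=q+1$. □

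We end with a lower bound. The reductions are of a familiar kind; compare [7,21].

**Proposition 3.4.** *When $n$, the parts and the multiplicities are written in binary, extremality and adjacency over $P_n$ are coNP-hard. Under the randomized exponential time hypothesis, there is $\varepsilon_0>0$ such that neither problem has a bounded-error algorithm running in time $O(n^{\varepsilon_0})$.*

**Proof.** Let $d\in\{1,2\}$, and let $s_1,\dots,s_k$ be nonzero integers, with sum zero if $d=1$. Put
$$\Lambda=4k\sum_i|s_i|,\quad B_i=\Lambda(d+1)^{i-1},\quad A_i=B_i+s_i,\quad n=\Lambda\big((d+1)^k-1\big)+\sum_is_i.$$
Let $M$ consist of the $2k$ distinct numbers $A_i,B_i$.

Consider a partition in $T_n(M)$ with at most $dk$ parts, in which $A_i$ occurs $z_i$ times and $B_i$ occurs $z_i'$ times. Since $|\sum_i(z_i-1)s_i|<\Lambda$, its defining equation splits into
$$\sum_i(z_i-1)s_i=0,\qquad\sum_i(z_i+z_i')(d+1)^{i-1}=(d+1)^k-1.$$
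The expansion in base $d+1$ is the unique shortest way to write a number as a sum of powers of $d+1$. So $z_i+z_i'=d$ for all $i$. Thus no partition in $T_n(M)$ has fewer than $dk$ parts. Those with exactly $dk$ parts generate a face of $P_n$ that is affinely isomorphic to
$$\operatorname{conv}\Big\{z\in\{0,\dots,d\}^k:\sum_i(z_i-1)s_i=0\Big\}.\tag{5}$$

We reduce from PARTITION: given positive integers $b_1,\dots,b_r$ with sum $b$, is there a subset with sum $b/2$?

For adjacency, take $d=1$ and $s=(2b_1,\dots,2b_r,-b,-b)$. The points $\mathbf0$ and $\mathbf1$ are vertices of (5). Any other integer point $z$ comes together with $\mathbf1-z$. So the two vertices are adjacent exactly when there is no other integer point, which happens exactly when the PARTITION instance has no solution.

For extremality, take $d=2$. The polytope (5) is symmetric about $\mathbf1$. Hence $\mathbf1$ is a vertex exactly when $s^T\zeta=0$ has no nonzero solution $\zeta\in\{0,\pm1\}^k$. Let $s$ be the coefficient vector of the following form in the $3r+1$ variables $t,u_i,v_i,w_i$:
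$$\sum_{i=1}^r16^{i-1}\big[(u_i+v_i-t)+4(u_i-v_i-w_i)\big]+16^r\sum_{i=1}^rb_iw_i.$$
All of its coefficients are nonzero. On $\{0,\pm1\}$-vectors, each parenthesis lies in $[-3,3]$. Reducing successively modulo $4$ shows that the form vanishes exactly when all parentheses vanish and $\sum_ib_iw_i=0$.

If $t=0$, then $w_i=2u_i$, which forces the zero solution. If $t=\pm1$, then each $w_i$ is $\pm1$, and every pattern of signs can be realized. So a nonzero solution exists exactly when the PARTITION instance is solvable.

Both reductions take polynomial time and have $\log n=O(r+\log b)$. The textbook reductions from 3-SAT through SUBSET SUM to PARTITION turn a formula with $\ell$ variables and clauses in total into $O(\ell)$ integers of $O(\ell)$ bits each. Hence $n=2^{O(\ell)}$. By the sparsification lemma [13], the hypothesis excludes time $O(2^{c\ell})$ for some $c>0$. □

## 4. Remarks

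First, Onn and Shlyk represent a partition by all $n$ of its coordinates. With that input, one scan followed by Theorem 1.1(2) decides extremality and adjacency deterministically in time $O(n)$. Apart from linear algebra in dimension $O(\log n)$, the algorithms use only enumeration, hashing, greedy covering, sorting and dynamic programming. To this extent they meet the request in [17] for combinatorial algorithms for these two problems.

Second, we improve separation and optimization only on faces with $O(\log n)$ allowed parts. Over the whole of $P_n$ these problems have $n$ input numbers, and we claim no new bound for them.

Third, Proposition 3.4 limits the characterization of extreme partitions sought in [17,20]. Unless $\mathrm{NP}=\mathrm{coNP}$, extreme partitions do not all have certificates that can be checked in time polynomial in $\log n$.

Finally, the results are asymptotic. The suppressed factors are large, and the deterministic saving $\varepsilon$ is very small. It remains open to determine the best exponents, and to reach those of Theorem 1.1(1) without randomness.
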